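\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Mean-potential law in subdivided populations with conservative migration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-strategy games in the Wright--Fisher diffusion on finitely many demes, with arbitrary sizes and arbitrary irreducible conservative migration. Our main result concerns $n$ ancestral lineages sampled in one deme, chosen in proportion to its size. For $n=2$ the mean time to their first merger is a classical invariant. Using stable polynomials, we prove that for every $n\geq3$ it is maximized exactly by the well-mixed population. Under weak selection the mean-potential law holds with an effective potential, and our inequality says that subdivision can only shrink its leading coefficient, for any number of players. For two-player coordination games we also go beyond weak selection. The well-mixed potential gives a lower bound on the fixation probability of a rare mutant, with an explicit loss factor that does not depend on the structure. At any fixed selection pressure, a resident resists replacement in all structures if and only if it is weakly risk dominant. Finally, under strong selection the fixation probability can be exponentially smaller than both its fast-migration and its slow-migration value.
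\end{abstract}

\maketitle

{\bf Introduction.} Evolutionary game theory describes how strategies spread by imitation or reproduction. In a finite population the fate of a mutant is random, and Nowak et al.\ \cite{nowak} proposed to test evolutionary stability by comparing its fixation probability with the neutral one. Na\l\c{e}cz-Jawecki and Mi\c{e}kisz \cite{njm} expressed this test through a potential function. Their mean-potential law says that under weak selection a resident is stable when its potential lies below the mean potential. The $1/3$ law of \cite{nowak} is a special case. The construction relies on the population being well mixed, so that its state is a single number.

Natural populations are subdivided. Under constant selection this does not affect fixation probabilities, provided that migration is conservative \cite{maruyama,nagylaki82}. The isothermal theorem \cite{lieberman} is the analogous statement on graphs. In games the structure does matter. To first order in selection, fixation probabilities can be written in terms of coalescence times \cite{rousset,mcavoy}, which then have to be found for each structure separately. This was done for the island model and for two demes \cite{ladret}, and regular graphs were treated in the pair approximation \cite{ohtsuki,dubey}. The structure-independent results known to us involve only pairs of lineages \cite{strobeck,nagylaki98,allen}, whereas the invasion criterion involves at least three. Beyond weak selection, the classical results are the limits of fast and slow migration \cite{lande,slatkin}. Slatkin \cite{slatkin} suggested that they bracket the fixation probability at intermediate rates.

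In this paper we ask what the well-mixed potential tells us about all conservative structures at once. We prove a sharp inequality for any number of lineages and translate it into a statement about potentials. We then turn to arbitrary selection pressure.

{\bf Stochastic dynamics in a subdivided population.} There are $D$ demes of relative sizes $\pi_i>0$, with $\sum_i\pi_i=1$. Individuals in deme $i$ are replaced by immigrants from $j\neq i$ at rate $m_{ij}$, and $M=(m_{ij})$ is the corresponding Markov generator. We assume throughout that $M$ is irreducible and {\it conservative}, $\pi M=0$. Thus each deme sends out as many migrants as it receives. Neither symmetry nor reversibility is required. We call $(\pi,M)$ a {\it structure}.

Players use strategy $A$ or $B$ and interact within their deme. Let $g(x)=f_A(x)-f_B(x)$ be the payoff advantage of $A$ when its local frequency is $x$. In a $k$-player game, $g$ is a polynomial of degree at most $k-1$. Put $h(x)=x(1-x)$. The frequencies $\xi_i\in[0,1]$ of $A$ solve
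\begin{equation}\label{sde}
d\xi_i=(M\xi)_i\,dt+w\,h(\xi_i)g(\xi_i)\,dt+\sqrt{h(\xi_i)/\pi_i}\;dW_i
\end{equation}
with independent Brownian motions $W_i$. This is the usual diffusion model for pairwise comparison dynamics in large demes, and $w$ is the selection pressure multiplied by the total population size. The system has a pathwise unique strong solution \cite{shiga}. We write $\cL_w$ for its generator and $\E_w$ for expectations.

A two-player {\it coordination game} has payoffs $a,b$ for $A$ and $c,d$ for $B$, against $A$ and $B$ respectively, with $a>c$ and $d>b$. After absorbing $a-b-c+d$ into $w$ we have
\begin{equation}\label{coord}
g(x)=x-x^*,\qquad 0<x^*<1 .
\end{equation}
Strategy $B$ is weakly risk dominant if $x^*\geq1/2$. In genetics, Eq.~(\ref{coord}) describes an underdominant allele.

{\bf Evolutionary stability.} Let $\rho(x)$ be the probability that $A$ takes over when it starts at frequency $x$ in every deme. The value $x=1/N$ plays the role of one mutant among $N$ players. We say that $A$ is {\it favored} if $\rho(x)>x$, and that $B$ {\it resists replacement} otherwise. Apart from the case of equality, this is the replacement condition of \cite{nowak}.

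For $D=1$ we have the formula used in \cite{njm},
\begin{equation}\label{wm}
\rho_{\rm mix}(x)=\frac{\int_0^x e^{\varphi}}{\int_0^1e^{\varphi}},\qquad \varphi(x)=-2w\int_0^xg .
\end{equation}
Define
\begin{equation}
\Delta_x[\varphi]=\frac1x\int_0^x\varphi-\int_0^1\varphi .
\end{equation}
The mean-potential law is the expansion $\rho_{\rm mix}(x)/x=1+\Delta_x[\varphi]+O(w^2)$.

{\bf Lineages and stable polynomials.} In the structured coalescent \cite{notohara}, lineages move independently with generator $M$, and each pair located in deme $i$ merges at rate $1/\pi_i$. This process is dual to the neutral dynamics \cite{shiga}. Namely, start lineages at $i_1,\dots,i_n$. Then $\E_0[\xi_{i_1}(t)\cdots\xi_{i_n}(t)]$ is the expected product of the initial frequencies at the positions of the lineages that remain at time $t$.

Let $S_t(i_1,\dots,i_n)>0$ be the probability that no merger has occurred by time $t$. We extend $S_t$ to a symmetric multilinear form on row vectors, identifying $i$ with the $i$th unit vector. Put $c_n=n(n-1)/2$. The backward equation reads
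\begin{equation}\label{back}
\partial_tS_t(z,\dots,z)=nS_t(zM,z,\dots,z)-c_n\sum_i\frac{z_i^2}{\pi_i}S_t(i,i,z,\dots,z),
\end{equation}
with $S_0(z,\dots,z)=(\sum_iz_i)^n$. By irreducibility, $S_t$ decays exponentially for $n\geq2$.

A polynomial is {\it stable} if it does not vanish when all its variables have positive imaginary parts. We use three known facts.

(F1) A derivative of a stable polynomial in a nonnegative direction is stable or zero. So is a limit of stable polynomials of bounded degree \cite{wagner}.

(F2) Let $T$ be a linear map on polynomials of degree at most $n$ in each $z_j$. If $T[\prod_j(z_j+y_j)^n]$ is stable in $(z,y)$, then $T$ sends stable polynomials to stable ones or to zero \cite{bb}.

(F3) For $0\leq r\leq1$, the polynomial $\sum_l\binom nl r^{l(l-1)/2}z^l$ has only real, hence negative, zeros. This is a theorem of Laguerre; see \cite{craven}.

{\bf Lemma 1.} {\it The polynomial $S_t(z,\dots,z)$ is stable. For nonnegative vectors $\alpha,\beta$, and any fixed nonnegative vectors in the remaining $n-2$ places,}
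\begin{equation}\label{garding}
S_t(\alpha,\beta,\dots)^2\geq S_t(\alpha,\alpha,\dots)\,S_t(\beta,\beta,\dots).
\end{equation}

{\it Proof.} The initial polynomial is stable. The first term of Eq.~(\ref{back}) generates the substitution $z\mapsto ze^{sM}$. It preserves stability because $e^{sM}$ has positive entries for $s>0$. The second term generates, in each variable, the map $z_i^l\mapsto r^{l(l-1)/2}z_i^l$ with $r=e^{-s/\pi_i}$. By (F3) this map sends $(z_i+y_i)^n$ to a product of factors $y_i+\theta z_i$ with $\theta\geq0$, so it preserves stability by (F2). The Lie--Trotter formula and (F1) show that $S_t$ is stable.

Differentiating in the $n-2$ fixed directions gives a quadratic form $Q$ which is stable or zero. If $Q\neq0$ and $\alpha$ has positive entries, the real polynomial $s\mapsto Q(s\alpha+\beta)$ has no zero in the upper half-plane. Its discriminant is therefore nonnegative, which is (\ref{garding}). The general case follows by continuity. $\square$

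Inequality (\ref{garding}) for such polynomials goes back to G\aa rding \cite{garding}. Proving stability by splitting a generator is the method of Borcea, Br\"and\'en and Liggett \cite{bbl}. Liggett and Vandenberg-Rodes \cite{lvr} treated independent walks and the well-mixed coalescent, and reported that quadratic death on several sites does not preserve stability. We need only the event that no merger occurs.

{\bf Coalescence inequality.} Choose deme $i$ with probability $\pi_i$ and start $n$ lineages there. Let $\tau_n$ be the time of their first merger, and put
\begin{equation}
\lambda_n=c_n\,\E\tau_n .
\end{equation}
In a well-mixed population $\tau_n$ is exponential with rate $c_n$, so $\lambda_n=1$. It is classical that $\lambda_2=1$ in every structure \cite{strobeck,nagylaki98}.

{\bf Theorem 1.} {\it For every structure, every $n\geq2$ and every $t\geq0$,}
\begin{equation}\label{main}
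\E\min(\tau_n,t)\leq\frac{1-e^{-c_nt}}{c_n}.
\end{equation}
{\it In particular $0<\lambda_n\leq1$. If $n\geq3$ and $D\geq2$, then $\lambda_n<1$.}

{\it Proof.} For $n$ independent stationary walks, the total merger rate has mean $c_n$ at all times. Jensen's inequality gives
\begin{equation}\label{jensen}
S_t(\pi,\dots,\pi)\geq e^{-c_nt}.
\end{equation}
For $n=2$, Eq.~(\ref{back}) with $z=\pi$ gives $\E\min(\tau_2,t)=1-S_t(\pi,\pi)$. This proves (\ref{main}) and $\lambda_2=1$.

Let $n\geq3$ and $q=n/(n-2)$. For $v\in[0,\infty)^D$ write $\mu=(\pi_iv_i)_i$, and define
\begin{equation}\label{Phi}
\Phi(t)=\max\Big\{S_t(\mu,\dots,\mu):\ \sum_i\pi_iv_i^q=1\Big\}.
\end{equation}
Then $\Phi(0)=1$ by H\"older's inequality, and $\Phi(t)\geq e^{-c_nt}$ by (\ref{jensen}). The function $\Phi$ is Lipschitz. Fix a time at which it is differentiable, and a maximizer $v$. The nonnegative function $s\mapsto\Phi(s)-S_s(\mu,\dots,\mu)$ vanishes at $s=t$. Hence $\Phi'(t)$ equals the right-hand side of Eq.~(\ref{back}) at $z=\mu$.

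Since $q>1$ and all coefficients of $S_t$ are positive, all $v_i$ are positive. The Lagrange condition is
\begin{equation}\label{lagrange}
S_t(i,\mu,\dots,\mu)=\Phi\,v_i^{q-1},
\end{equation}
where the multiplier is identified by summing against $\mu$. By (\ref{lagrange}) and Young's inequality, the migration term satisfies
\begin{align}
S_t(\mu M,\mu,\dots,\mu)&=\Phi\sum_{i\neq j}\pi_im_{ij}\big(v_iv_j^{q-1}-v_i^q\big)\nonumber\\
&\leq\Phi\Big(1-\frac1q\Big)\sum_{i\neq j}\pi_im_{ij}\big(v_j^q-v_i^q\big)=0 .
\end{align}
The last equality is $\pi M=0$.

For the merger term, let $s_l(i)$ be the value of $S_t$ with $l$ arguments equal to $i$ and the others equal to $\mu$. By Lemma 1, the ratio $s_{l+1}(i)/s_l(i)$ is nonincreasing in $l$. By (\ref{lagrange}), its first value is $v_i^{q-1}$. We chose $q$ so that $(q-1)(n-2)=2$, and therefore $s_n(i)\leq v_i^2s_2(i)$. Altogether,
\begin{equation}\label{decay}
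-\Phi'(t)\geq c_n\sum_i\pi_iv_i^2s_2(i)\geq c_n\sum_i\pi_is_n(i)=c_n\,\mathbb{P}(\tau_n>t).
\end{equation}
Integration yields $c_n\E\min(\tau_n,t)\leq1-\Phi(t)$, and (\ref{main}) follows.

For strictness let $t\to0$. Then $S_t(i_1,\dots,i_n)=1-t\sum_{l<l'}\delta_{i_li_{l'}}/\pi_{i_l}+O(t^2)$, and Eq.~(\ref{lagrange}) gives $v_i=1+O(t)$. By the constraint, both $\sum\pi_iv_i$ and $\sum\pi_iv_i^2$ equal $1+O(t^2)$. Up to $O(t^2)$, the two sums in (\ref{decay}) are thus $1-(D+c_n-1)t$ and $1-c_nDt$. Their difference $(c_n-1)(D-1)t$ is positive when $D\geq2$. $\square$

{\bf Mean-potential law.} The numbers $\lambda_n$ describe how a structure acts on potentials.

{\bf Theorem 2.} {\it For every structure there is a linear map $\varphi\mapsto\hat\varphi$ on polynomials vanishing at $0$ with the following properties. For each polynomial $g$, as $w\to0$,}
\begin{equation}\label{law}
\rho(x)/x=1+\Delta_x[\hat\varphi]+O(w^2)
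\end{equation}
{\it uniformly in $x\in(0,1]$. The map preserves the degree $k\geq1$ and multiplies the leading coefficient by $\lambda_{k+1}$, so all its eigenvalues lie in $(0,1]$. In a two-player game, with the chord $\ell(x)=x\varphi(1)$,}
\begin{equation}\label{chord}
\hat\varphi=\ell+\lambda_3(\varphi-\ell).
\end{equation}

{\it Proof.} The expansion is of the standard kind \cite{rousset,ladret}. Put
\[
X=\sum_i\pi_i\xi_i,\qquad H=\sum_i\pi_ih(\xi_i),\qquad G=\sum_i\pi_ih(\xi_i)g(\xi_i).
\]
Then $|G|\leq\|g\|H$ and $H\leq h(X)$, where $\|\cdot\|$ is the maximum norm on $[0,1]$. Since $\pi M=0$,
\begin{equation}\label{gen}
\cL_wf(X)=wGf'(X)+\tfrac12Hf''(X).
\end{equation}
By duality, $\E_0h(X_t)\leq S_t(\pi,\pi)$ for every initial state. Moreover, $\cL_0$ does not raise the degree of a polynomial. Hence
\[
\Psi=\int_0^\infty\E_0G_t\,dt,\qquad\chi=\int_0^\infty\E_0h(X_t)\,dt
\]
are polynomials in the initial state. They vanish at both homogeneous states and satisfy $\cL_0\Psi=-G$ and $\cL_0\chi=-h(X)$. For any polynomial $F$ we also have $|\cL_wF-\cL_0F|\leq C_F\,wH$.

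We first check that one strategy takes over, for every $w\geq0$. With $f(X)=e^{(2+2w\|g\|)X}$, Eq.~(\ref{gen}) gives $\cL_wf\geq H$, so $\E_w\int_0^\infty H\,dt<\infty$. Thus $X_t$ converges almost surely. Dynkin's formula for $\chi$ then gives $\E_w\int_0^\infty h(X)\,dt<\infty$, so the limit is $0$ or $1$. In particular $\rho(x)=\lim_t\E_wX_t$.

If $w\|g\|\leq1/2$, then $\cL_wh(X)\leq-H/2$, and so $\E_w\int_0^\infty H\,dt\leq2x$. Since $\cL_w(X+w\Psi)=O(w^2)H$, we get
\[
\rho(x)=x+w\psi(x)+O(w^2x),\qquad\psi(x)=\Psi(x,\dots,x).
\]
Define $\hat\varphi=w(\psi'-\psi'(0))$, which depends linearly on $wg=-\varphi'/2$. As $\psi(0)=\psi(1)=0$,
\begin{equation}\label{psi}
\Delta_x[\hat\varphi]=w\psi(x)/x,
\end{equation}
and (\ref{law}) follows.

Let $g$ have leading term $g_*x^{k-1}$. By duality, $\E_0\xi_i(t)^l$ is a polynomial in $x$ whose leading term is $x^l$ times the probability that $l$ lineages from $i$ have not merged. So $\psi$ has leading term $-g_*(\E\tau_{k+1})x^{k+1}$. The leading coefficients of $\hat\varphi$ and $\varphi$ are $-wg_*(k+1)\E\tau_{k+1}$ and $-2wg_*/k$, and their ratio is $\lambda_{k+1}$.

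Linear potentials are therefore unchanged. For $g=x-1/2$, exchanging $A$ and $B$ gives $\psi(1-x)=-\psi(x)$. Then $\hat\varphi$, like $\varphi$, vanishes at both ends, so $\hat\varphi=\lambda_3\varphi$. This proves (\ref{chord}). $\square$

In a two-player game, subdivision thus keeps the end values of the potential and pulls its graph towards the chord. For the game (\ref{coord}),
\begin{equation}\label{Delta}
\Delta_x[\hat\varphi]=w(1-x)\Big[\frac12-x^*-\frac{\lambda_3}{6}(1-2x)\Big].
\end{equation}
Under weak selection a rare $A$ is favored when $x^*$ is below $x_{cr}=1/2-\lambda_3/6$, and not when it is above. By Theorem 1, $1/3\leq x_{cr}<1/2$, with equality only for $D=1$.

{\bf Laws for arbitrary selection pressure.} The error in (\ref{law}) was estimated for a fixed structure. The next statements hold for all structures simultaneously.

{\bf Theorem 3.} {\it Consider the coordination game (\ref{coord}) with any $w>0$.}

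{\it (i) For every structure and every $0<x\leq1/2$,}
\begin{equation}\label{lower}
\rho(x)\geq x\exp\Big(\Delta_x[\varphi]-\frac{\|\varphi'\|^2}{24}\Big),
\end{equation}
{\it where $\varphi$ is the well-mixed potential.}

{\it (ii) Fix an integer $N\geq2$. Then $\rho(1/N)\leq1/N$ holds in every structure if and only if $x^*\geq1/2$, that is, if and only if $0$ is a global minimum of $\varphi$.}

{\it Proof.} (i) Under the neutral dynamics let $R_t=\sum_i\int_0^t\sqrt{\pi_ih(\xi_i)}\,g(\xi_i)\,dW_i$. By Girsanov's theorem,
\[
\E_wX_t=\E_0\big[X_t\exp(wR_t-w^2\langle R\rangle_t/2)\big].
\]
The neutral $X$ is a martingale with $d\langle X\rangle=H\,dt$ and $d\langle X,R\rangle=G\,dt$. Hence $\E_0[X_tR_t]\to\psi(x)$ as $t\to\infty$, and
\[
\E_0[X_t\langle R\rangle_t]\leq\|g\|^2\,\E_0\int_0^tXH\,ds=\frac{\|g\|^2}{3}\big(\E_0X_t^3-x^3\big)\leq\frac{\|g\|^2x}{3}.
\]
Apply Jensen's inequality with the probability density $X_t/x$ and let $t\to\infty$. Using (\ref{psi}) and $\|\varphi'\|=2w\|g\|$, we obtain (\ref{lower}) with $\Delta_x[\hat\varphi]$ in place of $\Delta_x[\varphi]$. For $x\leq1/2$, Eq.~(\ref{Delta}) and $\lambda_3\leq1$ give $\Delta_x[\hat\varphi]\geq\Delta_x[\varphi]$.

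(ii) Let $x^*\geq1/2$. Consider a Wright--Fisher diffusion on the same structure with $N$ types, whose frequencies $\zeta^1_i,\dots,\zeta^N_i$ all start at $1/N$. Give type $l$ the selection drift
\[
\frac w2\,\zeta_i^l\Big(\zeta_i^l-\sum_{l'}(\zeta_i^{l'})^2\Big)\geq w\,h(\zeta_i^l)\Big(\zeta^l_i-\frac12\Big)\geq w\,h(\zeta_i^l)g(\zeta_i^l).
\]
The first inequality uses $\sum_{l'\neq l}(\zeta_i^{l'})^2\leq(1-\zeta_i^l)^2$. Such a process exists because its generator satisfies the positive maximum principle on a product of simplices \cite{ek}.

Each $\zeta^l$ solves Eq.~(\ref{sde}) with this larger drift, driven by some $D$-dimensional Brownian motion $W^l$. Let $\xi^l$ solve Eq.~(\ref{sde}) itself, with the same $W^l$ and the same initial value. The off-diagonal entries of $M$ are nonnegative, $hg$ is Lipschitz, and $\sqrt h$ is H\"older continuous of order $1/2$. The Yamada--Watanabe argument \cite{yw} therefore shows that $u(t)=\E\sum_i\pi_i(\xi_i^l-\zeta_i^l)_+$ satisfies $u(t)\leq C\int_0^tu$. Hence $\xi^l\leq\zeta^l$ at all times. Since $\sum_l\zeta_i^l=1$, at most one of the $N$ processes $\xi^l$ can take over, and $N\rho(1/N)\leq1$.

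The converse is proved in Model 1 below. $\square$

By (i), a sufficiently rare $A$ is favored in every structure whenever
\[
x^*<\frac13\qquad\text{and}\qquad w<\frac{2(1-3x^*)}{(1-x^*)^2}.
\]
Also, $\int e^\varphi\geq e^{\int\varphi}$, so (i) implies
\begin{equation}\label{factor}
\liminf_{x\to0}\frac{\rho(x)}{\rho_{\rm mix}(x)}\geq e^{-\|\varphi'\|^2/24}.
\end{equation}
Part (ii) connects the two notions of stability compared in \cite{njm}. The threshold $1/2$ of stochastic stability \cite{kmr} is also the threshold for resisting replacement in an unknown structure. It is a stochastic counterpart of Morris's bound for best-response contagion \cite{morris}.

{\bf Model 1: Islands.} Let $\pi_i=1/D$ and $(M\xi)_i=m(X-\xi_i)$. For three lineages put $u=\int_0^\infty S_t\,dt$. Integrating Eq.~(\ref{back}) at $z=\pi$ and using symmetry gives $u(i,i,\pi)=1/3$. Integrating it at $z=i$ gives $3(m+D)u(i,i,i)=1+3m\,u(i,i,\pi)$. Hence
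\begin{equation}
\lambda_3=\frac{m+1}{m+D};
\end{equation}
compare \cite{ladret}. So every threshold $x_{cr}\in(1/3,1/2)$ occurs.

Now let $x^*<1/2$ and $m=1$, and fix any $w>0$ and $x\in(0,1)$. The function $J(y)=h(y)(2y-1)/6$ vanishes at $0$ and $1$, and $J'=h-1/6$. Put $Y=X+(w/D)\sum_i\pi_iJ(\xi_i)$. Since $\sum_i\pi_i(X-\xi_i)=0$,
\begin{align*}
\cL_wY&=w\Big(\frac12-x^*\Big)H+\frac wD\sum_i\pi_ih(\xi_i)\big[X-\xi_i+wJ'(\xi_i)g(\xi_i)\big]\\
&\geq w\Big(\frac12-x^*-\frac{1+w}{D}\Big)H .
\end{align*}
From $\cL_wh(X)\geq-(1+w)H$ we get $\E_w\int_0^\infty H\,dt\geq h(x)/(1+w)$. Dynkin's formula for $Y$ now gives, for large $D$,
\[
\rho(x)\geq x+\frac{w(1/2-x^*)h(x)}{1+w}-O(1/D)>x .
\]
This completes the proof of Theorem 3(ii).

{\bf Model 2: A star of clusters.} Theorem 2 suggests that subdivision always helps a rare mutant in a coordination game. Under strong selection this is false, so the right-hand side of (\ref{factor}) cannot be replaced by $1$. For $D$ equal demes, the classical fast- and slow-migration values \cite{lande,slatkin} of $\lim_{x\to0}\rho(x)/x$ are
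\begin{equation}\label{limits}
\Big(\int_0^1e^{\varphi}\Big)^{-1}\qquad\text{and}\qquad\Big(\frac1D\sum_{j=0}^{D-1}e^{j\varphi(1)/D}\int_0^1e^{\varphi/D}\Big)^{-1}.
\end{equation}
In the game (\ref{coord}) we have $\varphi\leq w$, so both values are at least $e^{-w}$.

{\bf Theorem 4.} {\it There exist $x^*\in(1/2,1)$, $\gamma>1$, and a sequence of structures with equal demes and symmetric migration, with selection pressures $w\to\infty$, for which}
\[
\limsup_{x\to0}\rho(x)/x\leq e^{-\gamma w}.
\]
{\it In particular, the values (\ref{limits}) do not bracket the fixation probability in general.}

{\it Proof.} We first find an integer $L$, numbers $\eta>0$ and $x^*<1$, and smooth positive functions $p,p_0$ on $[0,1]$ such that
\begin{gather}
p'+p(p+2g)\leq-2\eta,\qquad p_0'+p_0(p_0+2g)/L\leq-2\eta,\label{ric}\\
p(0)<p_0(1),\qquad p_0(0)<p(1),\qquad \int_0^1p>1.\label{ends}
\end{gather}
Start from $x^*=1$. Put
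\[
f(y)=1+\kappa\int_0^ye^{2s-s^2}ds,\qquad\kappa=(e-1)\Big/\int_0^1e^{2s-s^2}ds<1 .
\]
Then $p=f'/f$ solves $p'=p(2-2y-p)$, with $p(0)=p(1)=\kappa$ and $\int_0^1p=1$. Let $p_0$ solve $p_0'=p_0(2-2y-p_0)/L$ with $p_0(0)=\kappa-\kappa(1-\kappa)/(2L)$. Then $p_0(1)=\kappa+\kappa(1-\kappa)/(2L)+O(L^{-2})$. Fix $L$ so large that $p_0(0)<\kappa<p_0(1)$.

Raise the initial value $p(0)$ slightly. This raises the whole solution, so (\ref{ends}) holds. Next subtract a small constant $3\eta$ from the right-hand sides of both differential equations. By continuous dependence, (\ref{ends}) persists. Finally take $x^*<1$ so close to $1$ that (\ref{ric}) holds.

The structure has a hub, deme $0$, and $K$ clusters of $L$ demes each. Put $w=K+1/L$, so that $w\pi_i=1/L$. Two demes of one cluster exchange migrants at rate $wm_1/L$, and every cluster deme exchanges migrants with the hub at rate $wm_0$. Let $y_j$ and $V_j$ be the mean and variance of the frequencies in cluster $j$. For $0<\delta<1$ define
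\[
F=\exp\Big[\frac1L\int_0^{\xi_0}p_0+\sum_{j=1}^K\Big(\int_0^{y_j}p+\delta V_j\Big)\Big].
\]
We list the contributions to $\cL_wF/(wF)$. The constant $C$ does not depend on $K,\delta,m_0,m_1$.

(a) Noise and selection in the hub give $\frac12h(\xi_0)[p_0'+p_0(p_0+2g)/L]\leq-\eta h(\xi_0)$.

(b) Noise and selection in cluster $j$ give the cluster average of
\[
h(\xi_i)\big[\tfrac12p'(y_j)+\tfrac12p(y_j)^2+g(\xi_i)p(y_j)+O(\delta)\big].
\]
The cluster averages of $h$ and $hg$ are $h(y_j)-V_j$ and $h(y_j)g(y_j)+O(V_j)$. By (\ref{ric}), the contribution is at most $-(\eta-C\delta)h(y_j)+CV_j$.

(c) Migration within cluster $j$ gives $-2m_1\delta V_j$.

(d) Exchange between cluster $j$ and the hub gives $m_0(\xi_0-y_j)[p(y_j)-p_0(\xi_0)]-2m_0\delta V_j$. By (\ref{ends}), the first term is negative near $(\xi_0,y_j)=(1,0)$ and $(0,1)$. Away from these two corners, $|\xi_0-y_j|\leq C[h(\xi_0)+h(y_j)]$. So the contribution is at most $Cm_0[h(\xi_0)+h(y_j)]$ everywhere.

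Choose $\delta$ small, then $m_1$ large, and then $m_0>0$ small depending on $K$. The sum of all contributions is then nonpositive, so $F$ is a bounded supermartingale. It equals $1$ when $A$ is lost and at least $\exp(K\int_0^1p)$ when $A$ has taken over. Its initial value is at most $e^{CKx}$. Therefore
\[
\limsup_{x\to0}\frac{\rho(x)}x\leq\frac{CK}{\exp(K\int_0^1p)-1}.
\]
Any $\gamma$ strictly between $1$ and $\int_0^1p$ works for large $K$. $\square$

{\bf Model 3: Pairwise comparison on a graph.} The method also gives an exact result for finitely many players. Let $N\geq3$ players occupy a connected graph with symmetric weights $P_{ij}$, where $P_{ii}=0$ and $\sum_jP_{ij}=1$. Assume that the weighted graph is vertex-transitive. Player $i$ earns the weighted mean payoff $F_i$ against its neighbors, and copies $j$ at rate $P_{ij}[1+\omega(F_j-F_i)]$, with $\omega$ small.

{\bf Theorem 5.} {\it In a two-player coordination game, consider the derivative at $\omega=0$ of the fixation probability of one mutant. Among these graphs on $N$ vertices, it is uniquely minimized by the complete graph with equal weights.}

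{\it Proof.} Code $A$ and $B$ by $\sigma_i=1$ and $-1$, and let $\bar\sigma=P\sigma$. Then $F=\alpha_0+\alpha_1\sigma+\alpha_2\bar\sigma+\alpha_3\sigma\bar\sigma$, where the $\alpha$'s depend only on the game and $4\alpha_3=a-b-c+d>0$. The drift of the fraction of $A$ is $\omega$ times the vertex average of $F(\sigma-\bar\sigma)$, or equivalently of
\begin{equation}\label{drift}
\alpha_1(1-\sigma\bar\sigma)+\alpha_2(\sigma\bar\sigma-\bar\sigma^2)+\alpha_3(\bar\sigma-\sigma\bar\sigma^2).
\end{equation}
The required derivative is the time integral of the neutral expectation of this average.

Lineages are now rate-one random walks which merge on meeting. Define $S_t$ as before, let $\pi$ be uniform, and let $\nu$ be the $i$th row of $P$. For a uniformly placed mutant, duality gives
\[
\E_0(1-\sigma_i\sigma_j)=\frac4NS_t(i,j),\qquad\E_0(\sigma_j-\sigma_i\sigma_j\sigma_l)=-\frac4NS_t(i,j,l).
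\]
The backward equations and transitivity give
\begin{gather*}
\partial_tS_t(\pi,\pi)=-\frac2NS_t(i,\nu),\qquad\partial_tS_t(i,\nu)=2S_t(\nu,\nu)-2S_t(i,\nu),\\
\partial_tS_t(\pi,\pi,\pi)=-\frac6NS_t(i,\nu,\pi).
\end{gather*}
By the first two equations, $S_t(i,\nu)$ and $S_t(\nu,\nu)$ have time integrals $(N-1)/2$ and $(N-2)/2$. So the graph enters only through the last term of (\ref{drift}), which contributes $-4\alpha_3U/N$ with $U=\int_0^\infty S_t(i,\nu,\nu)\,dt$.

Lemma 1 remains valid. Indeed, $S_t$ is obtained in the limit of short steps by alternating the substitution $z\mapsto ze^{s(P-I)}$ with the deletion of monomials containing a repeated variable, which is the case $r=0$ of (F3). By transitivity $S_t(i,\pi,\pi)=S_t(\pi,\pi,\pi)$, so
\[
S_t(i,\nu,\nu)\leq\frac{S_t(i,\nu,\pi)^2}{S_t(\pi,\pi,\pi)}\leq\frac N{N-1}S_t(i,\nu,\pi).
\]
For the second inequality, note that the generator of three walks killed on meeting is symmetric. Thus $S_t(\pi,\pi,\pi)$ is a mixture of exponentials, and the ratio $S_t(i,\nu,\pi)/S_t(\pi,\pi,\pi)$ is largest at $t=0$, where it equals $N/(N-1)$.

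Since $S_0(\pi,\pi,\pi)=(N-1)(N-2)/N^2$, integration gives $U\leq(N-2)/6$. Equality requires equality at $t=0$, that is, $\sum_jP_{ij}^2=1/(N-1)$. This forces the complete graph with equal weights. On that graph $S_t=e^{-6t/(N-1)}S_0$, and equality holds. $\square$

{\bf Discussion.} The pair identity $\lambda_2=1$ is a conservation law, obtained by evaluating $S_t$ at the fixed vector $\pi$. For larger samples we let the vector move with the surviving lineages, as in (\ref{Phi}), and obtained a monotone quantity instead. Optimizing a stable polynomial in this way is close in spirit to Gurvits's capacity method \cite{gurvits}.

Conservative migration cannot be dropped. Without it, the proof of Theorem 2 gives $x_{cr}=1/2-\E\tau_3/(2\E\tau_2)$, where the sampled deme follows the stationary law of $M$. Take two demes between which lineages move at rate $1$ in each direction, and let the merger rates tend to $0$ and $\infty$. Then $\E\tau_2\to1$ and $\E\tau_3\to1/2$, so $x_{cr}\to1/4$.

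{\bf Other directions.} The bound (\ref{lower}) holds for all $w$, but it is useful mainly for $w$ up to order one. The counterexample in Model 2 has $x^*$ close to $1$. We do not know whether a rare risk-dominant mutant does at least as well as in the well-mixed population at every selection pressure.

For three or more players, Theorem 2 controls the eigenvalues of $\varphi\mapsto\hat\varphi$ but not the mean of $\hat\varphi$. It remains open whether subdivision helps a rare mutant under weak selection for every concave potential. This question includes the ``stronger-wins'' threshold $1-1/\sqrt2$ of \cite{njm}.

{\bf Summary.} In the diffusion model with conservative migration, subdivision shortens the mean time to the first merger in every local sample of three or more lineages. Under weak selection it therefore shrinks the leading coefficient of any nonlinear polynomial potential. In two-player coordination games, at any selection pressure, the well-mixed potential gives a structure-independent lower bound on fixation. Its global minimum identifies the resident that resists replacement in all structures. Under strong selection, neither the well-mixed formula nor the slow-migration formula is a lower bound in general.

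\end{document}
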